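# Levenberg-Marquardt Method with Alternating Splittings: Optimal Local Rate for Large-Scale Sparse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The splitted Levenberg-Marquardt method of Krejić, Malaspina and Swaenen replaces each large linear system by independent smaller ones. Its local convergence theorem requires the damping, the splitting error and the nonlinearity all to be small. We analyse a method that alternates between two splittings whose separators are at distance $w$ in the underlying network. It converges globally, and linearly under an error bound, for arbitrarily strong coupling and nonisolated solutions. For zero residuals, or for arbitrary residuals when second derivatives are used, its convergence factor per sweep of block solves is $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^w$, where $\kappa$ is the condition number given by the error bound. This factor is optimal. On two-dimensional networks with $N$ variables the local phase reaches accuracy $\varepsilon$ in $N\kappa^{1/4}\sqrt{\log(1/\varepsilon)}$ operations, up to a logarithmic factor, against $N\kappa^{1/2}\log(1/\varepsilon)$ for Krylov and accelerated methods.

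## 1 Introduction

Let $R=(r_1,\dots,r_m)^\top:\mathbb R^N\to\mathbb R^m$ have Jacobian $J$. This paper deals with the problem

$$\min_{x\in\mathbb R^N}F(x),\qquad F(x)=\tfrac12\|R(x)\|^2, \tag{1}$$

when $N$ is very large and each $r_j$ involves few variables. The leading example is the adjustment of a survey network, where the unknowns are coordinates in the plane and each residual is a measurement between nearby points.

An iteration of the Levenberg-Marquardt (LM) method solves a system with matrix $J^\top J+\mu I$. In [20] quadratic convergence to nonisolated zero-residual solutions is derived from an error bound, and in [4] the analysis is extended to nonzero residuals. For large $N$ the difficulty is the cost of the system. On a two-dimensional network, nested dissection [12] takes $O(N^{3/2})$ operations. Conjugate gradients and the accelerated LM method of [14] use only matrix-vector products, at $O(N)$ operations each. However, the worst-case convergence factor per product cannot be smaller than

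$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \tag{2}$$

where $\kappa$ is the condition number [15]. In [7] an accelerated local rate is established for Nesterov's method at nonisolated minimizers.

In [10] Krejić, Malaspina and Swaenen partition the variables, keep the block diagonal part $H$ of $J^\top J=H+B$, and correct the right-hand side. Their Theorem 3 asserts local linear convergence provided that, for some $\eta<1$,

$$\eta\omega>\mu_{\max}c_1+L_3\rho_{\max}+(2+c_1)\sigma_0 . \tag{3}$$

Here $\omega$ is the error bound constant, $\mu_{\max}$ bounds the damping, $\rho_{\max}$ bounds the relative residual caused by the splitting, and $\sigma_0$ measures nonlinearity and residual size. In [8] the correction is replaced by an inner block Jacobi iteration, which is analysed under $\|B(H+\mu I)^{-1}\|<1$. Both methods are motivated by problems in which *few* residuals couple the blocks, but both analyses need the coupling to be *weak* relative to the damping.

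We obtain a rate governed by the combinatorics of the splitting, with no condition on the strength of the coupling. The method alternates between two splittings whose separators are $w$ edges apart. A *sweep* is one solve with the independent blocks of one splitting. The results are the following.

- Near a minimizer, linear convergence holds with (3) replaced by $\sigma_0<\omega$ (Theorem 2).
- For zero residuals, or when second derivatives are used, an iteration with two sweeps has asymptotic factor less than $2q^w$. With longer iterations and one extrapolation coefficient, the factor per sweep is $q^w$. The underlying estimate is uniform in $N$ and allows singular Jacobians and singular blocks (Theorem 3, Corollary 1).
- No method built on such sweeps has a better factor uniformly in $N$ (Theorem 4).
- On two-dimensional networks the local phase costs $O(N\sqrt{n_\varepsilon}\log n_\varepsilon)$ operations, where $n_\varepsilon=2+\sqrt\kappa\log(1/\varepsilon)$ is the order of the optimal Krylov iteration count (Theorem 5).

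Several ingredients are classical. The inner iteration is a damped Schwarz alternating method, viewed through projections as in [11] and accelerated by the cyclic scheme of [9]. For elliptic equations the benefit of overlap is well understood [19]. For graph-structured problems, [18] proves that overlapping schemes improve exponentially with the overlap, assuming positive definite matrices. Deriving locality from polynomial approximation goes back to [5], and a close relative of Lemma 1 is used for quantum spin systems in [1]. Our contribution is the exact factor, its validity for degenerate nonlinear problems uniformly in $N$, and the resulting operation count.

Section 2 defines the splittings and Section 3 the method. Section 4 contains the convergence analysis and Section 5 the cost analysis. Throughout, $g=J^\top R$ is the gradient, $g^k=g(x^k)$, $\|\cdot\|$ is the Euclidean or spectral norm, and $T_i,U_i$ are the Chebyshev polynomials of the first and second kind.

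## 2 Nearly Separable Problems

The underlying network $\mathcal G$ has node set $\mathcal I=\{1,\dots,N\}$, and two nodes are adjacent if some residual involves both variables. A symmetric matrix *conforms* to $\mathcal G$ if its nonzero off-diagonal entries lie on edges. Both $J^\top J$ and $\nabla^2F$ conform.

A *double splitting of width* $w\ge1$ is a pair of sets $\Gamma_0,\Gamma_1\subset\mathcal I$ whose distance in $\mathcal G$ is at least the integer $w$. Put $\Omega_j=\mathcal I\setminus\Gamma_j$, and let $V_j$ consist of the columns of the identity indexed by $\Omega_j$. The connected components of $\Omega_j$ are called *blocks*. If $A$ conforms, then $V_j^\top AV_j$ is block diagonal. We describe two constructions.

*Collars.* Given a partition $I_1,\dots,I_K$ as in [10], let $\Gamma_0$ contain the variables of the coupling residuals, and let $\Gamma_1$ contain all nodes at distance at least $w$ from $\Gamma_0$. Each block of $\Omega_0$ lies in one $I_s$. The set $\Omega_1$ is a collar around the interface. It has at most $|\Gamma_0|\Delta^w$ nodes if the degrees are bounded by $\Delta\ge2$. Hence fewer coupling residuals allow a larger $w$ for the same bound on the system size.

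*Layers.* A layering is a map $h:\mathcal I\to\mathbb Z$ that changes by at most one along each edge, such as the distance from a fixed node. As in the shifting technique of [3], set

$$\Gamma_j=\{i: h(i)\equiv jw \pmod{2w}\},\qquad j=0,1. \tag{4}$$

Each block lies in $2w-1$ consecutive layers. After adding a suitable constant to $h$ we have $|\Gamma_0|+|\Gamma_1|\le N/w$, so $1/w$ bounds the proportion of separating variables.

## 3 ALMS: the Levenberg-Marquardt method with alternating splittings

Let $A(x)$ be either $J(x)^\top J(x)$ or $\nabla^2F(x)$, and put $A_k=A(x^k)$. A sweep computes a damped correction on the blocks of one splitting. The coupling enters only through the right-hand side. A gradient step, which needs no linear solve, serves as a safeguard.

**Algorithm 1.**

**Parameters:** $\sigma\ge0$ and, for each $k$, a double splitting of width $w_k$, an integer $\ell_k\ge2$ and $\beta_k\in[0,1)$.

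**Iteration $k$** (stop if $g^k=0$):

1. Set $\mu_k=(\sigma+\|g^k\|)^{1/2}$ and factorize the blocks of $V_j^\top A_kV_j+\mu_kI$ for $j=0,1$. If one is not positive definite, set $d^k=0$ and go to step 4.
2. Set $u^{-1}=u^0=0$. For $i=1,\dots,\ell_k$, with $j=i\bmod2$, compute
$$s^i=-V_j(V_j^\top A_kV_j+\mu_kI)^{-1}V_j^\top(g^k+A_ku^{i-1}), \tag{5}$$
$$u^i=(1+b_i)(u^{i-1}+s^i)-b_iu^{i-2}, \tag{6}$$
where $b_1=b_2=0$ and $b_i=\beta_k$ for $i\ge3$.
3. Set $d^k=u^{\ell_k}$.
4. Find the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ with $F(x^k-t_kg^k)\le F(x^k)-\frac{t_k}2\|g^k\|^2$.
5. If $\|d^k\|\le\|g^k\|^{1/2}$ and $F(x^k+d^k)\le F(x^k-t_kg^k)$, set $x^{k+1}=x^k+d^k$. Otherwise set $x^{k+1}=x^k-t_kg^k$.

For $\ell_k=2$ the coefficient $\beta_k$ plays no role, and an iteration consists of two block diagonal factorizations and two sweeps.

## 4 Convergence Analysis

Global convergence is treated in Subsection 4.1 and the local rate in Subsection 4.2. Subsection 4.3 specifies the parameters and shows that the resulting rate is optimal. We assume throughout that the algorithm does not terminate.

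### 4.1 Global Convergence

**Assumption 1.** *$R$ is continuously differentiable and $J$ is Lipschitz continuous.*

Then $g$ is Lipschitz on bounded sets. Suppose that $L_g\ge1$ is a Lipschitz constant of $g$ on the segment $[x^k,x^k-g^k]$. The test in step 4 holds for all $t\le1/L_g$, so $t_k\ge1/(2L_g)$ and

$$F(x^{k+1})\le F(x^k-t_kg^k)\le F(x^k)-\frac{\|g^k\|^2}{4L_g}. \tag{7}$$

**Theorem 1.** *Under Assumption 1, every accumulation point of $\{x^k\}$ is stationary.*

*Proof.* The values $F(x^k)$ are nonincreasing and nonnegative, so their differences tend to zero. Along a convergent subsequence, (7) holds with a common $L_g$. Hence $g^k\to0$ along it. □

### 4.2 Local Convergence

We first study the sweeps for a fixed matrix. In Lemmas 1–3, $\bar A$ is a conforming positive semidefinite matrix whose *nonzero* eigenvalues lie in $[\lambda,\Lambda]$, with $0<\lambda<\Lambda$. The double splitting has width $w$, and $0<\mu\le1$. Put $\kappa=\Lambda/\lambda$, define $q$ by (2), and note that $\log(1/q)\ge2/\sqrt\kappa$. Let

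$$\gamma_w=\frac{2q^w}{1+q^{2w}},\qquad G_j=V_j(V_j^\top\bar AV_j+\mu I)^{-1}V_j^\top,\qquad Q_j=I-\bar A^{1/2}G_j\bar A^{1/2}.$$

With $W_j=\bar A^{1/2}V_j$ we have $Q_j=\mu(W_jW_j^\top+\mu I)^{-1}$. The singular value decomposition of $W_j$ gives

$$0\preceq Q_j\preceq I,\quad \|W_j^\top Q_j^{1/2}\|\le\mu^{1/2},\quad\|\bar A^{1/2}G_j\|\le\mu^{-1/2},\quad\|G_j\|\le\mu^{-1}. \tag{8}$$

The range $\mathcal R$ of $\bar A$ is invariant under $Q_j$, and from now on $Q_j$ denotes the restriction to $\mathcal R$. The first lemma says that a change of splitting is worth $w$ Chebyshev steps.

**Lemma 1.** *We have $\|Q_0^{1/2}Q_1^{1/2}\|\le\gamma_w+C_0\sqrt\mu$, where $C_0=\sqrt\kappa+4/\sqrt\lambda+4/\lambda$.*

*Proof.* Take unit vectors $v_0,v_1\in\mathcal R$, and put $y_j=Q_j^{1/2}v_j$ and $p_j=\bar A^{1/2}y_j$. Write $p_j=a_j+c_j$, with $a_j$ supported on $\Gamma_j$ and $c_j$ on $\Omega_j$. By (8), $\|y_j\|\le1$ and $\|c_j\|=\|W_j^\top y_j\|\le\sqrt\mu$.

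Let $n=\min\{w,\lceil\mu^{-1/2}\rceil\}$ and define polynomials $\pi,\psi$ by

$$\pi(t)=T_n\Big(\frac{\Lambda+\lambda-2t}{\Lambda-\lambda}\Big)\Big/T_n\Big(\frac{\Lambda+\lambda}{\Lambda-\lambda}\Big)=1-t\psi(t).$$

On $[\lambda,\Lambda]$ we have $|\pi|\le\gamma_n$, and so $|\psi(t)|\le2/t$. Moreover $\psi(0)$ is the sum of the reciprocals of the roots of $\pi$, so $0<\psi(0)\le n/\lambda$. Thus $\Psi=\psi(\bar A)$ satisfies $\|\Psi p_j\|\le2/\sqrt\lambda$ and $\|\Psi\|\le2n/\lambda$.

Since $\deg\psi<w$, the entries of $\Psi$ between $\Gamma_0$ and $\Gamma_1$ vanish. Hence $(p_0-c_0)^\top\Psi(p_1-c_1)=0$, and

$$y_0^\top y_1=y_0^\top\pi(\bar A)y_1+p_0^\top\Psi p_1=y_0^\top\pi(\bar A)y_1+p_0^\top\Psi c_1+c_0^\top\Psi p_1-c_0^\top\Psi c_1 .$$

Because $y_0,y_1\in\mathcal R$, this gives

$$|y_0^\top y_1|\le\gamma_n+4\sqrt{\mu/\lambda}+2n\mu/\lambda .$$

Now $n\mu\le2\sqrt\mu$. Also, either $n=w$, or $n\ge\mu^{-1/2}$ and $\gamma_n\le2e^{-2/\sqrt{\kappa\mu}}\le\sqrt{\kappa\mu}$. The claim follows. □

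For $\beta\in[0,1)$ define

$$P_0=1,\quad P_1=t,\quad P_{i+1}=(1+\beta)tP_i-\beta P_{i-1}.$$

Let $D_i$ satisfy the same recurrence with $D_0=1$ and $D_1=(1+\beta)t$. For $\ell\ge2$ put

$$\eta=\eta(w,\ell,\beta)=\max_{|t|\le\gamma_w}|P_{\ell-1}(t)|.$$

**Lemma 2.** *On $[-1,1]$ we have $|P_i|\le1$ and $|D_i|\le i+1$. Moreover $\eta<1$. If $\beta=0$ or $\ell=2$, then $\eta=\gamma_w^{\ell-1}$. If $\beta=q^{2w}$, then*

$$\eta\le\min\big\{\ell\,q^{w(\ell-1)},\ 2e^{-w(\ell-1)/\sqrt\kappa}\big\}. \tag{9}$$

*Proof.* For $\beta=0$ we have $P_i=D_i=t^i$. Otherwise put $\rho=\sqrt\beta$, $a=2\rho/(1+\beta)<1$ and $c=(1-\beta)/(1+\beta)$. By induction, with $U_{-1}=0$,

$$P_i(a\tau)=\rho^i\big(T_i(\tau)+c\,\tau U_{i-1}(\tau)\big),\qquad D_i(a\tau)=\rho^iU_i(\tau).$$

So on any interval $[-a',a']$ with $a'\ge a$, both moduli are largest at $a'$. For $i\ge1$, $P_i$ is strictly increasing on $[a,1]$. The first claims follow from $P_i(1)=1$, $D_i(1)=1+\beta+\dots+\beta^i$ and $P_1=t$.

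If $\rho=q^w$, then $a=\gamma_w$ and $\eta=\rho^{\ell-1}(1+c(\ell-1))$. Here $c=\tanh\log(1/\rho)\le\min\{1,\log(1/\rho)\}$. Together with $(1+s)e^{-s}\le2e^{-s/2}$ for $s\ge0$, this gives (9). □

**Lemma 3.** *Let $b_1=b_2=0$ and $b_i=\beta$ for $i\ge3$. Suppose that vectors $y^i,\zeta^i\in\mathcal R$ satisfy $\|\zeta^i\|\le\bar\zeta$ and*

$$y^i=(1+b_i)(Q_{i\bmod2}\,y^{i-1}+\zeta^i)-b_iy^{i-2},\qquad i=1,\dots,\ell .$$

*Then $\|y^i\|\le\|y^0\|+2\ell^4\bar\zeta$ for $0\le i\le\ell$, and*

$$\|y^\ell\|\le(\eta+C_0\ell^2\sqrt\mu)\|y^0\|+2\ell^4\bar\zeta .$$

*Proof.* On $\mathcal R\times\mathcal R$ let $X=\operatorname{diag}(Q_0^{1/2},Q_1^{1/2})$, and let $\Sigma$ exchange the two components. Put $\mathcal Q=X^2\Sigma$ and $\mathcal C=X\Sigma X$. The operator $\mathcal C$ is symmetric, and $\|\mathcal C\|\le\min\{1,\gamma_w+C_0\sqrt\mu\}$ by (8) and Lemma 1. For every polynomial $P$ we have $P(\mathcal Q)\mathcal Q=XP(\mathcal C)X\Sigma$, so

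$$\|P(\mathcal Q)\mathcal Q\|\le\|P(\mathcal C)\|. \tag{10}$$

Let $Y^i=(y^i,0)$ for even $i$ and $Y^i=(0,y^i)$ for odd $i$, and define $Z^i$ from $\zeta^i$ in the same way. Then $Y^i=(1+b_i)(\mathcal QY^{i-1}+Z^i)-b_iY^{i-2}$. By induction, for $i\ge1$,

$$Y^i=P_{i-1}(\mathcal Q)\mathcal QY^0+P_{i-1}(\mathcal Q)Z^1+\sum_{n=2}^i(1+b_n)D_{i-n}(\mathcal Q)Z^n .$$

Each polynomial $P$ acting on some $Z^n$ has degree less than $\ell$ and is bounded by $\ell$ on $[-1,1]$. Apply (10) to $(P(t)-P(0))/t$ and use Markov's inequality $\max|P'|\le(\deg P)^2\max|P|$ on $[-1,1]$. This gives $\|P(\mathcal Q)\|\le\ell+(\ell-1)^2\ell\le\ell^3$. The terms containing $Z^n$ therefore contribute at most $2\ell^4\bar\zeta$.

By (10), the first term has norm at most $\|P_{i-1}(\mathcal C)\|\|y^0\|\le\|y^0\|$. For $i=\ell$, Markov's inequality gives $\|P_{\ell-1}(\mathcal C)\|\le\eta+\ell^2C_0\sqrt\mu$. □

We turn to the nonlinear problem. Let $S$ be the set of stationary points, let $x^*\in S$, and let $\mathcal B$ be the open ball of radius $r$ around $x^*$.

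**Assumption 2.** *(i) There is $\omega>0$ such that $\omega\operatorname{dist}(x,S)\le\|g(x)\|$ on $\mathcal B$. (ii) $F$ is constant on $S\cap\mathcal B$.*

Let $L_g>\max\{1,\omega\}$ be a Lipschitz constant of $g$ on $\mathcal B$, and put $f_k=F(x^k)-F(x^*)$.

**Assumption 3.** *There are $\sigma,L_1\ge0$ and $0<\lambda<\Lambda$ with the following property. For each $z\in S\cap\mathcal B$ there is a conforming matrix $A_z\succeq0$, with nonzero eigenvalues in $[\lambda,\Lambda]$, such that for all $x\in\mathcal B$*

$$\|A(x)-A_z\|\le\sigma+L_1\|x-z\|,\qquad\|g(x)-A_z(x-z)\|\le(\sigma+L_1\|x-z\|)\|x-z\|.$$

The next two lemmas show that, in the usual situations, everything follows from the error bound 2(i), which is Assumption 4 of [10].

**Lemma 4.** *Let Assumptions 1 and 2(i) hold. Suppose that for some matrix $M$ and some $\alpha\in[0,1)$,*

$$\|g(x)-M(x-z)\|\le\alpha\omega\|x-z\|\qquad\text{for all }x\in\mathcal B,\ z\in S\cap\mathcal B .$$

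*Then $F(z)=F(x^*)$ for every $z\in S$ with $\|z-x^*\|<(1-\alpha)r/2$.*

*Proof.* Let $x$ be the midpoint of $z',z''\in S\cap\mathcal B$. Since $M(x-z')+M(x-z'')=0$, we have $\|g(x)\|\le\frac{\alpha\omega}2\|z'-z''\|$. So some $\hat z\in S$ lies within $\frac\alpha2\|z'-z''\|$ of $x$. Its distances to $z'$ and $z''$ are at most $\frac{1+\alpha}2\|z'-z''\|$. By the parallelogram law, their squares sum to at most $\frac{1+\alpha^2}2\|z'-z''\|^2$.

Start from the chain $x^*,z$ and repeatedly insert such a point between all consecutive points. Every point stays within $\|z-x^*\|\sum_{n\ge0}(\frac{1+\alpha}2)^n<r$ of $x^*$, so the process can be continued. The sum of the squared lengths of the links tends to zero. Since $|F(z')-F(z'')|\le\frac{L_g}2\|z'-z''\|^2$ on each link, $F(z)=F(x^*)$. □

**Lemma 5.** *Let Assumptions 1 and 2(i) hold. After reducing $r$, Assumptions 2(ii) and 3 hold in each of the following cases.*

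*(a) $A=J^\top J$ and $R(x^*)=0$.*

*(b) $A=\nabla^2F$ is Lipschitz near $x^*$, and $x^*$ is a local minimizer.*

*(c) $A=J^\top J$ and, for some $\sigma_0<\omega$, $\|(J(x)-J(z))^\top R(z)\|\le\sigma_0\|x-z\|$ for all $x\in\mathcal B$ and $z\in S\cap\mathcal B$.*

*In (a) and (b) one can take $\sigma=0$, $\lambda=\omega$ and $\Lambda=L_g$. In (c) one can take any $\sigma>\sigma_0$ and $A_z=A(x^*)$.*

*Proof.* For $z\in S$ we have

$$g(x)=J(x)^\top(R(x)-R(z))+(J(x)-J(z))^\top R(z).$$

The first term is $J(x^*)^\top J(x^*)(x-z)+O(r)\|x-z\|$. With Lemma 4 for $M=A(x^*)$, this proves (c).

In (a) the second term is also $O(r)\|x-z\|$. Lemma 4 shows that $R(z)=0$ for all stationary $z$ near $x^*$. In (b), Lemma 4 applies with $M=\nabla^2F(x^*)$, so all stationary $z$ near $x^*$ are local minimizers. In both cases $A_z=A(z)$ is positive semidefinite and satisfies the two inequalities with $\sigma=0$. It is the derivative of $g$ at $z$, so $\|A_z\|\le L_g$.

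It remains to bound the nonzero eigenvalues from below. Let $A_zv=\alpha v$ with $\alpha>0$ and $\|v\|=1$. For small $t>0$ let $z_t\in S$ be nearest to $z+tv$, so that $\|z_t-z\|\le2t$. From $0=g(z_t)=A_z(z_t-z)+O(t^2)$ we get $v^\top(z_t-z)=O(t^2)$. Hence $\operatorname{dist}(z+tv,S)\ge t-O(t^2)$. Since $\|g(z+tv)\|=\alpha t+O(t^2)$, the error bound gives $\alpha\ge\omega$. □

For $C^2$ functions the link between error bounds and this spectral gap is known; see [16]. The next proof is the error bound argument of [13].

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $x^*$ is an accumulation point of $\{x^k\}$, or that $x^*$ minimizes $F$ on $\mathcal B$ and $x^0$ is close enough to $x^*$. Then, for any choice of parameters, $x^k$ converges R-linearly to a point of $S$. In the second case the iterates stay within any prescribed distance $\bar r$ of $x^*$, provided that $\|x^0-x^*\|$ is below a threshold depending only on $\bar r,r,\omega,L_g$.*

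*Proof.* We may assume $\bar r\le r/(2+L_g)$. If $\|x^k-x^*\|<\bar r$, then the segment $[x^k,x^k-g^k]$ and the stationary points nearest to $x^k$ lie in $\mathcal B$. In both cases $F(x^k-t_kg^k)\ge F(x^*)$. So (7) and Assumption 2 give

$$\frac{\|g^k\|^2}{4L_g}\le f_k\le\frac{L_g}{2\omega^2}\|g^k\|^2,\qquad f_{k+1}\le\Big(1-\frac{\omega^2}{2L_g^2}\Big)f_k . \tag{11}$$

If also $4L_gf_k\le1$, then $\|x^{k+1}-x^k\|\le\|g^k\|^{1/2}\le(4L_gf_k)^{1/4}$.

Let $x^{k_0}$ be close to $x^*$. As long as the subsequent iterates stay within $\bar r$ of $x^*$, the steps are bounded by a geometric sequence with sum $O(f_{k_0}^{1/4})=O(\|x^{k_0}-x^*\|^{1/2})$. By induction they never leave this ball, and they converge R-linearly. The limit is stationary by (11). □

We can now prove the main estimate. Put $\kappa=\Lambda/\lambda$ and $\eta_k=\eta(w_k,\ell_k,\beta_k)$.

**Theorem 3.** *Let Assumptions 1–3 hold, and run Algorithm 1 with the value $\sigma$ of Assumption 3. There are $C\ge1$, depending only on $\omega,\lambda,\Lambda,L_1$, and $\hat r>0$, depending only on $r,L_g$, with the following property. If*

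$$\|x^k-x^*\|<\hat r\qquad\text{and}\qquad\epsilon_k:=C\ell_k^6(\sigma+\|g^k\|)^{1/4}\le1,$$

*then*

$$f_{k+1}\le(\eta_k^2+\epsilon_k)f_k . \tag{12}$$

*Proof.* Choose $\hat r$ with $2\hat r+(L_g\hat r)^{1/2}<r$. Drop the index $k$ and put $\theta=\sigma+\|g\|$, so that $\mu=\theta^{1/2}$. The constants in $O(\cdot)$ and $\lesssim$ depend only on $\omega,\lambda,\Lambda,L_1$. By taking $C$ large, we may assume that $\ell^6\theta^{1/4}$ is smaller than any given constant of this kind.

Let $z\in S$ be nearest to $x$. Then $z\in\mathcal B$. Put $\bar A=A_z$, $e^0=x-z$ and $\delta=\|e^0\|$. The error bound gives $\delta\le\|g\|/\omega\lesssim\theta$, and Assumption 3 gives

$$\|A-\bar A\|\lesssim\theta,\qquad\|g-\bar Ae^0\|\lesssim\theta\delta. \tag{13}$$

In particular $\|A-\bar A\|<\mu$, so the blocks in step 1 are positive definite. Put $e^i=e^0+u^i$ and $y^i=\bar A^{1/2}e^i\in\mathcal R$. By (13), $\|\bar Ae^0\|\ge\omega\delta/2$, and hence $\delta\lesssim\|y^0\|\lesssim\delta$.

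Equation (5) can be rewritten in terms of $\bar A$ as

$$s^i=-G_j(\bar A^{1/2}y^{i-1}+\xi^i),\qquad\xi^i=g-\bar Ae^0+(A-\bar A)(u^{i-1}+s^i). \tag{14}$$

By (6) and (14), the $y^i$ satisfy the recurrence of Lemma 3 with $\zeta^i=-\bar A^{1/2}G_j\xi^i$. Let $\bar s=\max_i\|s^i\|$ and $\bar\xi=\max_i\|\xi^i\|$. By (8) we can take $\bar\zeta=\mu^{-1/2}\bar\xi$.

We first bound the length of the step. From (6),

$$u^i-u^{i-1}=(1+b_i)s^i+b_i(u^{i-1}-u^{i-2}).$$

Thus $\|u^i\|\le2\ell^2\bar s$, and (13) gives $\bar\xi\lesssim\theta(\delta+\ell^2\bar s)$. By (14), (8) and Lemma 3,

$$\bar s\le\mu^{-1/2}\|y^0\|+3\ell^4\mu^{-1}\bar\xi\lesssim\theta^{-1/4}\delta+\ell^4\theta^{1/2}\delta+\ell^6\theta^{1/2}\bar s .$$

The last term can be absorbed into the left-hand side. Hence $\bar s\lesssim\theta^{-1/4}\delta$, and

$$\|d\|+\|e^\ell\|\lesssim\ell^2\theta^{-1/4}\delta,\qquad\bar\zeta\lesssim\ell^2\theta^{1/2}\delta. \tag{15}$$

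Since $\delta\lesssim\|g\|\le\theta^{1/2}\|g\|^{1/2}$, we get $\|d\|\lesssim\ell^2\theta^{1/4}\|g\|^{1/2}$, and so $\|d\|\le\|g\|^{1/2}$. Therefore $x+d\in\mathcal B$, and step 5 ensures $F(x^{k+1})\le F(x+d)$.

Next we estimate the decrease. Lemma 3 and (15) yield

$$\|y^\ell\|\le\big(\eta+O(\ell^6\theta^{1/4})\big)\|y^0\|. \tag{16}$$

Integrating the second inequality of Assumption 3 and using $F(z)=F(x^*)$, we obtain, for $z+e\in\mathcal B$,

$$\big|F(z+e)-F(x^*)-\tfrac12e^\top\bar Ae\big|\le(\sigma+L_1\|e\|)\|e\|^2 .$$

For $e=e^0$ this gives $f_k=\frac12(1+O(\theta))\|y^0\|^2$. For $e=e^\ell$, by (15), the right-hand side is

$$O(\ell^4\theta^{1/2}\delta^2+\ell^6\theta^{-3/4}\delta^3)=O(\ell^6\theta^{1/4})\|y^0\|^2 .$$

Combining these estimates with (16) and $\eta<1$ proves (12). □

**Remark 4.1.** The inequality in Lemma 5(c) is Assumption 5 of [10]. Condition (3) implies $2\sigma_0<\omega$, whereas Theorem 2 applies whenever $\sigma_0<\omega$. In fact, the constant supplied by the proof of Lemma 11 in [10] satisfies $c_1\ge L_3/\mu_{\min}$, where $L_3$ is a Lipschitz constant of $g$. Unless $F$ is constant near $x^*$, we have $L_3\ge\omega$. With that value of $c_1$, the first term in (3) alone is then at least $\omega$.

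### 4.3 Choice of $\ell_k$ and $\beta_k$

Fix a double splitting of width $w$. For $\ell_k=2$, the factor in (12) is $\gamma_w^2+64C(\sigma+\|g^k\|)^{1/4}$. Its first term decreases exponentially with $w$, and its second term does not depend on the splitting. In cases (a) and (b) of Lemma 5, the second term tends to zero and $\kappa=L_g/\omega$.

**Corollary 1.** *Let the hypotheses of Theorem 2 hold, together with Assumption 3 for $\sigma=0$, and run Algorithm 1 with $\sigma=0$.*

*(i) If $\ell_k=2$, then $\limsup_k\operatorname{dist}(x^k,S)^{1/k}\le\gamma_w<\min\{1,2q^w\}$.*

*(ii) If $\beta_k=q^{2w}$, $\ell_k\to\infty$ and $\ell_k=o(k)$, then*

$$\limsup_k\operatorname{dist}(x^k,S)^{1/n_k}\le q^w,$$

*where $n_k=\ell_0+\dots+\ell_{k-1}$ counts the sweeps.*

*Proof.* By (11), $\|g^k\|$ decays geometrically and $\operatorname{dist}(x^k,S)=O(\sqrt{f_k})$. Hence $\epsilon_k$ decays geometrically, and Theorem 3 applies for large $k$. This gives (i).

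In (ii), $\ell_k=o(k)$ implies $\epsilon_k\le q^{2w\ell_k}$ for large $k$. By (9) and (12), $f_{k+1}\le2\ell_k^2q^{2w(\ell_k-1)}f_k$. The logarithm of this factor is $(2w\log q+o(1))\ell_k$, and summation gives (ii). □

To show that $q^w$ cannot be improved, we allow unlimited work inside the blocks. A *sweep method* generates points $v^0=0,v^1,v^2,\dots$ as follows. Before sweep $n$, call a variable *reached* if it is nonzero in $v^i$ or $g(v^i)$ for some $i<n$. The method selects $j\in\{0,1\}$. It may then take as $v^n$ any vector supported on the reached variables and on the blocks of $\Omega_j$ that contain a reached variable.

For affine residuals and $x^0=0$, Algorithm 1 is a sweep method. Its points are the vectors $x^k+u^i$, with $x^{k+1}$ in place of the last one in each iteration. The following proof adapts the chain arguments of [15, 2].

**Theorem 4.** *Let $\kappa>1$, $w,n\ge1$ and $N\ge2(n+1)w$. There are a zero-residual problem satisfying Assumptions 1–3 with $\sigma=0$ and $\Lambda/\lambda=\kappa$, and a double splitting of width $w$, such that every sweep method satisfies*

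$$\|v^n-x^*\|\ge2^{-1/2}q^{(n+1)w}\|v^0-x^*\|.$$

*The initial error can be arbitrarily small.*

*Proof.* For $a>0$ let $r_1=x_1-a$ and $r_i=x_i-qx_{i-1}$ for $2\le i\le N$. The singular values of $J$ lie in $[1-q,1+q]$. The assumptions therefore hold with $\omega=\lambda=(1-q)^2$ and $\Lambda=(1+q)^2$, whose ratio $\Lambda/\lambda$ is $\kappa$. The unique stationary point is $x_i^*=aq^{i-1}$.

The network is a path. Use (4) with $h(i)=i$, so that each block consists of the indices strictly between $(p-1)w$ and $(p+1)w$ for some integer $p$. We claim that $v^i$ is supported on the indices below $(i+1)w$. If this holds for all earlier points, the indices reached before sweep $i$ are at most $iw$, because $J^\top J$ is tridiagonal and $g(0)$ is supported on the first index. A block containing such an index has $p\le i$, which proves the claim.

With $M=(n+1)w\le N/2$ it follows that

$$\|v^n-x^*\|^2\ge\sum_{i>M}(x_i^*)^2=q^{2M}\sum_{i\le N-M}(x_i^*)^2\ge\tfrac12q^{2M}\|x^*\|^2 .\qquad\square$$

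**Remark 4.2.** For a single partition, a small proportion of coupling residuals gives no comparable guarantee. Take the chain above with at least $2n$ variables, and separate odd from even indices. Add any number of uncoupled variables with residuals $x_i$. This leaves $\kappa$ unchanged and makes the proportion of coupling residuals arbitrarily small. Solves with $H+\mu I$ preserve supports, and each gradient evaluation or product with $B$ reaches at most one new index. After $n$ such operations, the methods of [10, 8] started at zero have relative error at least $2^{-1/2}q^n$.

## 5 Implementation and Computational Cost

A factor of order $q^w$ can also be obtained from $w$ Chebyshev steps, at cost $O(Nw)$. We show that on two-dimensional networks a sweep costs only $O(N\log2w)$ once the blocks are factorized. We count floating-point operations. Layerings and elimination orders depend only on the network and are regarded as given.

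### 5.1 Two-Dimensional Networks

**Assumption 4.** *The degrees of $\mathcal G$ are at most $\Delta$. There are a layering $h$ and a tree decomposition of $\mathcal G$ in which each bag has at most $\nu$ nodes in each layer. Evaluating $F$, $g$ and $A$ costs $O(N)$ operations.*

The second condition is known as bounded layered treewidth. Every planar graph satisfies it with $\nu=3$ [6]. Both graph conditions also hold for adjustment networks with at most $\nu/2$ variables per unit square and observations of range at most one, even if observations cross. For these, take vertical unit strips as layers and pairs of consecutive horizontal unit strips as bags.

In this section the constants in operation counts depend only on those in Assumption 4. We use two known facts.

- An induced subgraph with $n$ nodes in $t$ consecutive layers has a tree decomposition with bags of size at most $\min\{\nu t,2\sqrt{\nu n}\}$ [6].
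- Given a tree decomposition and a set $X$ of nodes, the removal of some bag leaves components that each contain at most half of $X$ [17].

The next lemma is a variant of nested dissection [12].

**Lemma 6.** *Under Assumption 4, consider a conforming positive definite matrix on a block with $n$ nodes in $t$ consecutive layers. In a suitable order, its Cholesky factor has $O(n\log2t)$ nonzeros and can be computed in $O(nt\log2t)$ operations.*

*Proof.* We order the nodes recursively, starting with $W$ equal to the block. For a connected set $W$, let $\partial W$ be the set of its outside neighbours in the block. Apply the two facts to the graph induced by $W\cup\partial W$, once with $X=W$ and once with $X=\partial W$. Let $Z$ be the union of the two bags. Then $|Z|\le2\nu t$, and $|Z|=O(\sqrt{|W|})$ because the degrees are bounded. Number $Z\cap W$ last within $W$, and recurse on the components $W'$ of $W\setminus Z$.

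We have $|W'|\le|W|/2$ and $|\partial W'|\le|\partial W|/2+|Z|$. Hence $|\partial W|\le4\nu t$ throughout. Since $\partial W$ is numbered after $W$, the column of a node in $Z\cap W$ has nonzeros only in $(Z\cap W)\cup\partial W$. So every column has $O(t)$ nonzeros.

Say that $W$ has level $i$ if $2^i\le|W|<2^{i+1}$, and put $a_i=\min\{t,2^{i/2}\}$. The sets of level $i$ are disjoint, so there are at most $n2^{-i}$ of them, and each has $|Z|=O(a_i)$. A node in one of their boundaries was numbered at a higher level and is adjacent to at most $\Delta$ of them. The boundary sizes at level $i$ therefore sum to

$$O\Big(\sum_{j>i}n2^{-j}a_j\Big)=O(n2^{-i}a_i).$$

Thus level $i$ contributes $O(n2^{-i}a_i^2)=O(n\min\{1,t^22^{-i}\})$ nonzeros, and the sum over $i$ is $O(n\log2t)$. The factorization cost is of the order of the sum of the squared column counts, which is $O(t)$ times this number. □

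### 5.2 Comparison with the Levenberg-Marquardt Method

By Lemma 6, steps 1–3 with the splitting (4) cost $O(N(w_k+\ell_k)\log2w_k)$. By (9), the accuracy depends on the *product* $w_k(\ell_k-1)$. This leads to the choice

$$w_k=\Big\lceil\big(\sqrt\kappa\,\log(2+1/\|g^k\|)\big)^{1/2}\Big\rceil,\qquad\ell_k=w_k+1,\qquad\beta_k=q^{2w_k}. \tag{17}$$

**Theorem 5.** *Let Assumptions 1–4 hold with $\sigma=0$, and let $x^*$ minimize $F$ on $\mathcal B$. Run Algorithm 1 with $\sigma=0$, (4) and (17). Suppose that $\|x^0-x^*\|$ is below a threshold depending only on $r,\omega,\lambda,\Lambda,L_1,L_g$. Then, for every $\varepsilon\in(0,1)$, an iterate with $f_k\le\varepsilon$ is obtained in*

$$O\big(N\sqrt{n_\varepsilon}\,\log n_\varepsilon\big),\qquad n_\varepsilon=2+\sqrt\kappa\log(1/\varepsilon),$$

*operations.*

*Proof.* By Theorem 2, the threshold can be chosen so that all iterates lie within $\hat r$ of $x^*$ and all $\|g^k\|$ are as small as required below. By (9) and (17), $\eta_k\le2\|g^k\|$. Since $\ell_k^6=O(\kappa^{3/2}\log^3(1/\|g^k\|))$, we may assume

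$$\eta_k^2+\epsilon_k\le\big(\|g^k\|^2/(4L_g)\big)^{1/10}\le1 .$$

Then (11) and (12) give $f_{k+1}\le f_k^{11/10}$.

By (11) we may also assume $2+1/\|g^k\|\le1/f_k$ and $\log(1/f_k)\ge1$. Then

$$w_k\le2\big(\sqrt\kappa\log(1/f_k)\big)^{1/2}.$$

Step 4 uses at most $2+\log_2L_g$ evaluations, and we may assume that this is at most $w_k$. So iteration $k$ costs $O(Nw_k\log2w_k)$.

Only iterations with $\log(1/f_k)<\log(1/\varepsilon)$ are needed. The numbers $\log(1/f_k)$ grow by a factor of at least $11/10$ per iteration. The costs are therefore dominated by a geometric series with the stated sum. □

The corresponding bounds are $O(Nn_\varepsilon)$ for methods based on matrix-vector products, and $O(N^{3/2})$ for a single direct LM iteration. Theorem 5 improves on both when $1\ll n_\varepsilon\ll N/\log^2N$.

**Remark 5.1.** The same saving is available for LM systems far from a solution. Apply (5)–(6) with zero block damping to any conforming positive definite matrix, such as the damped LM matrix, with condition number at most $\kappa$. Take $w=\ell-1=\lceil\sqrt{n_\varepsilon}\,\rceil$ and $\beta=q^{2w}$. Lemma 3 with $\bar\zeta=0$ and $\mu\to0$, together with (9), gives relative error at most $2\varepsilon$ in the energy norm. By Lemma 6 the cost is $O(N\sqrt{n_\varepsilon}\log n_\varepsilon)$.

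## 6 Conclusions

Alternating between two splittings removes the conditions on damping and splitting error from the local theory of the splitted LM method, and makes the rate an explicit function of the distance between the separators. One sweep is worth $w$ optimal Krylov steps, also at nonisolated solutions, and no sweep method does better uniformly in the dimension. On two-dimensional networks this reduces the work per variable to the square root of the Krylov count, up to a logarithm.

The sharp factor requires zero residuals or second derivatives, and the optimal $\beta_k$ requires a bound on $\kappa$. The neighbourhood in Theorem 5 does not depend on $N$, but we have not optimized its size. We do not claim that the operation count is optimal, and the method has not been tested numerically.
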